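# An Infinite-Order Phase Transition in Sub-Optimal Transport with Heterogeneous Strengths

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sub-Optimal Transport (SOT) model is a Gibbs ensemble of weighted bipartite graphs with prescribed node strengths. Its mean-field theory predicts a free energy that is analytic in the coupling $\beta$. We determine how far this prediction extends when the strengths vary from node to node. The costs are independent and uniform on $[0,1]$, and the thermodynamic limit is taken at fixed $\beta$. The two layers have equal size and the same limiting law of strength per edge, with compact support in $(0,\infty)$.

If this law has lower density $p$ at its upper edge, we prove that the free energy is analytic for $0<\beta<\pi p$. The constant $\pi$ comes from Hilbert's inequality and cannot be improved. For strengths uniform on an interval of any width $\Delta>0$, the free energy is infinitely differentiable but fails to be analytic at exactly one point, $\beta_c=\pi/\Delta$. Its singular part has the Berezinskii–Kosterlitz–Thouless order $\exp(-\sqrt2\,\pi^2/\sqrt{1-\beta/\beta_c})$. No mass condenses at this transition. The second moment of the limiting weight distribution diverges as $(\beta_c-\beta)^{-3/2}$, and above $\beta_c$ its density has a power-law tail with exponent $2+\frac2\pi\arcsin(\beta_c/\beta)$.

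## 1. Introduction

The statistical mechanics of matching and transport has mostly been a theory of ground states, with the random assignment problem as its best-known example [3, 4]. The SOT model [2] concerns positive temperature. It gives a Boltzmann weight to every transport plan with prescribed marginals, so that raising the coupling $\beta$ moves the mass from a dense random network onto a few cheap links.

Piombo, Buffa, Mazzilli and Patelli [1] gave a mean-field theory of this model. Assuming that the Lagrange multipliers fluctuate little from node to node, they replace the strength constraints by one constraint on the total mass. For uniform costs they obtain a free energy analytic at every $\beta$, and conclude that the model has a crossover and no phase transition. They also predict a weight density proportional to $w^{-2}$ up to a cutoff. Since the strengths enter these formulas only through their mean, it is natural to ask how much heterogeneity the conclusions tolerate.

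Unequal marginals are known to produce transitions in related ensembles without random costs. Barvinok [5] and Dittmer, Lyu and Pak [6] found a threshold at which the entries joining a few heavy rows and columns of a contingency table become unbounded. Zhang and Garlaschelli [8] found Bose–Einstein condensation on the core of a weighted core–periphery network. Lyu and Mukherjee [7] developed a limit theory and phase diagrams for *tame* margins, for which the expected entries remain bounded.

The transition found here occurs for a flat, arbitrarily narrow distribution of strengths, and it has the essential singularity associated with the planar XY model [9]. Its mechanism is the merging of two scaling exponents, discussed in general terms in [10]. A scale-invariant kernel similarly causes the infinite-order percolation transition of grown random graphs [11, 12]. Our eigenvalue estimate is a variant of the expansion of de Bruijn and Wilf [13] for truncations of Hilbert's inequality.

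We first establish the thermodynamic limit for uniform costs and two equally distributed layers, with strengths per edge bounded away from zero and infinity (Section 2). We then prove analyticity for $\beta<\pi p$, where $p$ is the lower density of the strength law at its upper edge. Uniformly distributed strengths attain this bound through a transition of infinite order (Section 3). For that example we also find the tail of the weight distribution (Section 4). Thus the analyticity found in [1] is exact for equal strengths, but an arbitrarily small spread can destroy it at a finite coupling.

## 2. The SOT model and its thermodynamic limit

Each layer has $N$ nodes. Let $\mathcal P$ be the set of nonnegative matrices with

$$\sum_\alpha W_{i\alpha}=s_i=Na_i,\qquad \sum_iW_{i\alpha}=\sigma_\alpha=Na'_\alpha. \tag{1}$$

The strengths per edge $a_i,a'_\alpha$ are deterministic, have equal sums, and lie in $[a_-,a_+]\subset(0,\infty)$. Both empirical distributions converge weakly to a law $\varrho$ of mean $\bar\omega$, whose support has minimum $a_-$ and maximum $a_+$. The costs $C_{i\alpha}$ are independent and uniform on $[0,1]$. **These assumptions hold throughout.** For $\beta>0$, the ensemble $P_{SOT}$ is the Gibbs measure with partition function

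$$Z_N=\int_{\mathcal P}e^{-\beta\sum_{i,\alpha}C_{i\alpha}W_{i\alpha}}\prod_{i,\alpha<N}dW_{i\alpha}.$$

Averaging over one cost produces three functions:

$$h(r)=\int_0^1\ln(c+r)\,dc,\qquad g(r)=h'(r)=\ln\Big(1+\frac1r\Big),\qquad k(r)=-g'(r)=\frac1r-\frac1{1+r}.$$

Let $a(x)$, $0<x<1$, be the nonincreasing function with law $\varrho$. A node of rank $x$ is given the mean-field multiplier $\beta t(x)$. For bounded $t\ge0$ define

$$\Phi_\beta[t]=2\beta\int a(x)t(x)\,dx-\iint h\big(t(x)+t(x')\big)\,dx\,dx'.$$

**Proposition 1.** *Fix $\beta>0$.*

*(a) The functional $\Phi_\beta$ has a unique minimizer $t_\beta$. It is the unique bounded nonnegative solution of*

$$\int g\big(t(x)+t(x')\big)\,dx'=\beta a(x)\quad\text{for almost every }x. \tag{2}$$

*Its law $\nu$ has no atom at zero, and $T(\beta)=\max\operatorname{supp}\nu$ is continuous in $\beta$.*

*(b) In probability, $N^{-2}\ln Z_N\to F(\beta):=\Phi_\beta[t_\beta]-\ln\beta$.*

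*(c) For $w>0$, the fraction of weights exceeding $w$ converges in probability to*

$$Q(w)=\iint\!\!\int_0^1e^{-\beta w(c+t+u)}\,dc\,d\nu(t)\,d\nu(u)=\frac{1-e^{-\beta w}}{\beta w}\Big(\int e^{-\beta wt}\,d\nu(t)\Big)^2. \tag{3}$$

The proof is in Appendix A, which also shows that soft constraints give the same limit $F$. As in [1], we call $F$ the free energy.

Minimizing over constant $t$ gives $1+\ln(1-e^{-\beta\bar\omega})-\ln\beta$, which is the free energy of [1] up to the additive constant $1$. A constant solves (2) only if $\varrho$ is a point mass. In every other case $F$ is strictly smaller.

Define

$$S(t)=\int g(t+u)\,d\nu(u),\qquad G(t)=\nu([0,t]),\qquad \tau=\min\operatorname{supp}\nu.$$

We call $\tau$ the *gap*. By (2) and monotone convergence, $S$ is finite, continuous and strictly decreasing on $[0,\infty)$, and

$$S(\tau)=\beta a_+,\qquad S(T)=\beta a_-,\qquad G(t)=\varrho\big([S(t)/\beta,\infty)\big). \tag{4}$$

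The first two moments of the limiting law (3) are

$$\langle W\rangle=\bar\omega,\qquad \langle W^2\rangle=\frac2{\beta^2}\iint k(t+u)\,d\nu(t)\,d\nu(u). \tag{5}$$

The first identity shows that no mass escapes in the limit: $N^{-2}\sum(W_{i\alpha}-w)_+\to\int_w^\infty Q$, which tends to zero as $w\to\infty$. Hence any $o(N^2)$ links, and in particular any spanning tree, carry a vanishing share of the mass at fixed $\beta$.

## 3. Mean-field analysis with heterogeneous strengths

The analysis compares the kernel $k(t+u)$ with the Carleman operator

$$\mathcal Hv(t)=\int_0^\infty\frac{v(u)}{t+u}\,du,\qquad \mathcal H\,t^{-s}=\frac{\pi}{\sin\pi s}\,t^{-s}\quad(0<\operatorname{Re}s<1). \tag{6}$$

The unitary substitution $t=t_0e^x$, $\psi(x)=\sqrt t\,v(t)$ turns $\mathcal H$ into convolution with $j(x)=1/(2\cosh(x/2))$, whose Fourier transform is $\pi\operatorname{sech}\pi\kappa$. Thus $\mathcal H$ has norm $\pi$ on $L^2(0,\infty)$, which is Hilbert's inequality [14]. By dilation invariance it also has norm $\pi$ on every $L^2(0,\eta)$.

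We also use Schur's test. If an operator $A$ has a symmetric nonnegative kernel and $A\phi\le\Lambda\phi$ for some finite positive function $\phi$, then $\|A\|\le\Lambda$.

### 3.1 The range of analyticity

Let

$$p=\liminf_{\varepsilon\downarrow0}\frac{\varrho([a_+-\varepsilon,a_+])}{\varepsilon}\in[0,\infty].$$

**Theorem 2.** *(a) For $0<\beta<\pi p$, the gap is positive, $\langle W^2\rangle$ is finite, and $F$ is real-analytic.*

*(b) If $\varrho$ has a density bounded by $\bar p$, then $\tau=0$ and $\langle W^2\rangle=\infty$ for every $\beta\ge\pi\bar p$.*

Equal strengths have $p=\infty$, so part (a) contains the analyticity predicted in [1]. When $p=\bar p$, as for any bounded nondecreasing density on $[a_-,a_+]$, the two parts locate the closing of the gap exactly.

*Proof.* (a) Suppose that $\tau=0$, and choose $p'$ with $\beta/\pi<p'<p$. Tonelli's theorem gives $S(t)=\int_0^\infty k(t+u)G(u)\,du$. By (4), for small $\eta$ and $0<t<\eta$,

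$$\frac\beta{p'}G(t)\ge S(0)-S(t)=\int_0^\infty[k(u)-k(t+u)]\,G(u)\,du.$$

Moreover,

$$k(u)-k(t+u)\ge\frac{t}{u(1+u)(t+u)}.$$

The positive function $\phi(t)=G(t)/t$ therefore satisfies

$$\int_0^\eta\frac{\phi(u)}{t+u}\,du\le\frac{(1+\eta)\beta}{p'}\,\phi(t),\qquad 0<t<\eta.$$

Schur's test gives $\pi\le(1+\eta)\beta/p'$, which is false for small $\eta$. Hence $\tau>0$, and (5) is finite.

Since $\tau>0$, the left side of (2) is an analytic map on a neighbourhood of $t_\beta$ in $L^\infty$. Its derivative is $-D(1+P)$. Here $D$ is multiplication by $\int k(t_\beta(x)+t_\beta(x'))\,dx'$, which is bounded above and below, and $P$ is a Markov operator whose kernel is bounded below by a positive constant.

Such a $P$ strictly contracts oscillations, so $1+P$ is invertible modulo constants. It acts as $2$ on constants, and is therefore invertible on $L^\infty$. The analytic implicit function theorem and uniqueness in (2) show that $t_\beta\in L^\infty$ and $F$ are analytic in $\beta$.

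(b) By (4), $\nu$ has a density, and

$$\beta\,\nu(t)=\varrho\big(S(t)/\beta\big)\int k(t+u)\,\nu(u)\,du, \tag{7}$$

where we use the same letters for laws and their densities. Suppose that $M=\iint k(t+u)\,d\nu\,d\nu$ is finite. Then (7) gives $\beta\|\nu\|_2^2\le\bar pM<\infty$. Since $k(r)<1/r$, Hilbert's inequality gives $M<\pi\|\nu\|_2^2$, and so $\beta<\pi\bar p$. For $\beta\ge\pi\bar p$ we therefore have $M=\infty$, which forces $\tau=0$. ∎

### 3.2 Uniformly distributed strengths

For the rest of Section 3 and in Section 4, $\varrho$ is uniform on $[a_-,a_+]$, with $0<a_-<a_+$. Put

$$\Delta=a_+-a_-,\qquad b=\beta\Delta,\qquad \beta_c=\frac\pi\Delta,\qquad \xi(\beta)=\frac{\pi^2}{\sqrt{2(1-\beta/\beta_c)}}\quad(\beta<\beta_c).$$

We write $X\asymp Y$ if $X/Y$ stays between two positive constants, depending only on $a_\pm$, as $\beta\uparrow\beta_c$.

**Theorem 3.** *For uniformly distributed strengths:*

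*(a) The gap is positive if and only if $\beta<\beta_c$, and $\tau\asymp e^{-\xi}$.*

*(b) There is a real-analytic function $F_{\rm reg}$ on an open interval containing $[\beta_c,\infty)$ such that $F=F_{\rm reg}$ on $[\beta_c,\infty)$, whereas*

$$F(\beta)-F_{\rm reg}(\beta)\asymp\exp\left(-\frac{\sqrt2\,\pi^2}{\sqrt{1-\beta/\beta_c}}\right)\qquad\text{as }\beta\uparrow\beta_c.$$

*Consequently $\beta_c$ is the unique point of $(0,\infty)$ at which $F$ is not analytic.*

*(c) The function $F$ is infinitely differentiable on $(0,\infty)$.*

Here $p=1/\Delta$, so the range in Theorem 2(a) is optimal for every $p\in(0,\infty)$. We prove (a) in this subsection, (b) in the next, and (c) in Appendix B.

**The saddle-point equation becomes linear.** Theorem 2 gives the first assertion of (a). Equations (4) and (7) now read

$$bG(t)=\beta a_+-S(t),\qquad b\,\nu(t)=\int_\tau^Tk(t+u)\,\nu(u)\,du,\qquad \tau<t<T. \tag{8}$$

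Let $K_{y,z}$ be the operator with kernel $k(t+u)$ on $L^2(y,z)$. Since $k(r)=\int_0^\infty e^{-rv}(1-e^{-v})\,dv$ and $k(r)<1/r$, we have $0\le K_{y,z}\le\pi$ as quadratic forms. For $\beta<\beta_c$, the density $\nu$ is a smooth positive eigenfunction on $[\tau,T]$. Schur's test then gives $b=\|K_{\tau,T}\|$.

**The gap closes with an essential singularity.** Let $L=\ln(T/\tau)$ and $t=\tau e^x$, so that $0\le x\le L$.

For an upper bound on $b$, take $\kappa=\pi/(L+14)$ and $\psi(x)=\sin(\kappa(x+7))$ on the whole line. Then $j*\psi=\pi\operatorname{sech}(\pi\kappa)\,\psi$, and $\psi>0$ on $[0,L]$. We have

$$\psi(x')\ge\sin7\kappa-\kappa|x'|,\qquad \sin7\kappa\ge\frac{14\kappa}\pi>4\kappa,\qquad \tfrac12e^{-|x|/2}\le j(x)\le e^{-|x|/2}.$$

For $x\in[0,L]$ it follows that

$$\int_{-\infty}^0j(x-x')\psi(x')\,dx'\ge e^{-x/2}(\sin7\kappa-4\kappa)>0.$$

By symmetry the integral over $(L,\infty)$ is also positive. Removing both and applying Schur's test gives

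$$b\le\pi\operatorname{sech}\frac{\pi^2}{L+14}.$$

In particular $L\to\infty$ as $\beta\uparrow\beta_c$.

For a lower bound, take $v(t)=t^{-1/2}\sin(\pi x/L)$ on $[\tau,T]$ and zero elsewhere. Then $\|v\|_2^2=L/2$ and $\int v\,dt\le4\pi\sqrt T/L$. Plancherel's theorem and $\operatorname{sech}r\ge1-r^2/2$ give

$$\langle v,\mathcal Hv\rangle\ge\Big(\pi-\frac{\pi^5}{2L^2}\Big)\|v\|_2^2.$$

Since $k(r)\ge1/r-1$, we obtain

$$b\ge\pi-\frac{\pi^5}{2L^2}-\frac{32\pi^2T}{L^3}.$$

By Proposition 1, $T\to T_c:=T(\beta_c)\in(0,\infty)$. The two bounds therefore give

$$\pi-b=\frac{\pi^5}{2L^2}+O(L^{-3}),\qquad\text{that is,}\qquad L=\xi+O(1). \tag{9}$$

This proves Theorem 3(a).

**A scaling identity controls the density at the edges.** For $\beta<\beta_c$, integrate $b\,(t\nu^2)'=\nu\,(b\nu+2tb\nu')$, substitute (8), and symmetrize in $t$ and $u$. Since $(rk(r))'=-(1+r)^{-2}$, this gives an identity of Rellich–Pohozaev type:

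$$b\,\big[\tau\nu(\tau)^2-T\nu(T)^2\big]=\iint\frac{d\nu(t)\,d\nu(u)}{(1+t+u)^2}\in(0,1).$$

At every $\beta$, (8) also gives $k(2T)\le b\nu(T)\le k(T)$. Therefore

$$\nu(T)\asymp1,\qquad \nu(\tau)\asymp\tau^{-1/2}. \tag{10}$$

### 3.3 The singular part of the free energy

**The edges of the support can be treated as free parameters.** For trial edges $0\le y<z$, put $q(t)=\beta a_+-g(t+z)$. Let $U\in L^2(y,z)$ solve

$$bU(t)+\int_y^zk(t+u)U(u)\,du=q(t). \tag{11}$$

The solution exists and is unique for *every* $b>0$, because $K_{y,z}\ge0$. Equation (11) then defines $U(t)$ for all $t>0$. Set

$$E(\beta,y,z)=2\beta\bar\omega z-h(2z)-\int_y^zqU,\qquad J_1=1-U(z),\qquad J_0=U(y),$$

where $J_0$ is used only for $y>0$.

The substitution $t=y+(z-y)x$ moves (11) to $L^2(0,1)$, with kernel

$$(z-y)\,k\big(2y+(z-y)(x+x')\big). \tag{12}$$

For $\operatorname{Re}r>0$ we have $|k(r)|\le1/\operatorname{Re}r$. So (12) is $O(1/(x+x'))$ for bounded complex $y,z$ with $\operatorname{Re}y\ge0$ and $\operatorname{Re}(z-y)$ bounded below by a positive constant. By Hilbert's inequality it defines a bounded holomorphic family of operators. Hence $E,J_0,J_1,U(t)$ are real-analytic in their arguments for $y>0$, and so are $E,J_1,U(t)$ when $y$ is fixed at $0$.

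**Lemma 4.** *We have $\partial_zE=-bJ_1^2$. At the true edges $(y,z)=(\tau,T)$,*

$$E=F+\ln\beta,\qquad J_1=0,\qquad \partial_zJ_1=-\nu(T).$$

*If $\tau>0$, then also $J_0=0$, $\partial_yJ_0=\nu(\tau)$ and $\partial_zJ_0=\partial_yJ_1=0$ there.*

*Proof.* Write $K=K_{y,z}$ and $k_z=k(\cdot+z)$. Subtracting the equations (11) for two upper edges gives

$$(b+K)(U_{z'}-U_z)=\int_z^{z'}k(\cdot+u)\,\big(1-U_{z'}(u)\big)\,du.$$

Divide by $z'-z$ and let $z'\to z$. Together with the same computation at the lower edge, this gives

$$\partial_zU=J_1(b+K)^{-1}k_z,\qquad \partial_yU=J_0(b+K)^{-1}k_y. \tag{13}$$

Now use $2\beta\bar\omega-2g(2z)=2q(z)-b$ and $\langle k_z,U\rangle=q(z)-b(1-J_1)$ to obtain

$$\partial_zE=2q(z)-b-q(z)(1-J_1)-(1+J_1)\langle k_z,U\rangle=-bJ_1^2.$$

At the true edges, integration by parts gives $S=g(\cdot+T)+KG$. Thus (8) says that $U=G$ on $[\tau,T]$, and $J_0,J_1$ vanish. The derivatives (13) then vanish too. Only the motion of the evaluation points contributes to the derivatives of $J_0,J_1$, which gives the stated values.

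Finally, a node with multiplier $\beta t$ has strength per edge $a_+-\Delta G(t)$. Integration by parts gives

$$2\beta\int t\,(a_+-\Delta G)\,dG=2\beta\bar\omega T-2\beta a_+\int_\tau^TG+b\int_\tau^TG^2,$$

$$\iint h(t+u)\,dG\,dG=h(2T)-2\langle g(\cdot+T),G\rangle-\langle G,KG\rangle.$$

Their difference is $\Phi_\beta[t_\beta]$. Since $(b+K)G=q$, it equals $E$. ∎

**The gapless branch continues analytically through $\beta_c$.** For $\beta\ge\beta_c$ we have $J_1(\beta,0,T(\beta))=0$ and $\partial_zJ_1\ne0$. Since $T$ is continuous, the implicit function theorem gives an analytic solution $T^*(\beta)$ of $J_1(\beta,0,T^*)=0$ on an open interval containing $[\beta_c,\infty)$, with $T^*=T$ on $[\beta_c,\infty)$. Define

$$F_{\rm reg}(\beta)=E(\beta,0,T^*(\beta))-\ln\beta.$$

This function is analytic and equals $F$ for $\beta\ge\beta_c$.

**Below $\beta_c$ the two branches differ by the square of the gap.** Let $\beta<\beta_c$, and now write $K=K_{0,T}$. On $(0,T)$ consider the residual

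$$R=(b+K)G-q=bG+S-\beta a_+.$$

It vanishes on $[\tau,T]$ and equals $S(t)-S(\tau)$ on $(0,\tau)$, where $G=0$. In particular $\langle G,R\rangle=0$.

For $t\le\tau\le u$ we have $k(\tau+u)\le k(t+u)\le4k(\tau+u)$. Hence $b\nu(\tau)\le-S'\le4b\nu(\tau)$ on $(0,\tau)$, and (10) gives

$$\|R\|_2^2\asymp\tau^3\nu(\tau)^2\asymp\tau^2.$$

The solution of (11) with edges $(0,T)$ is $U=G-(b+K)^{-1}R$. Since $b\le b+K\le b+\pi$,

$$E(\beta,\tau,T)-E(\beta,0,T)=\langle q,U-G\rangle=\langle R,(b+K)^{-1}R\rangle\asymp\tau^2. \tag{14}$$

It remains to move the upper edge from $T$ to $T^*$. Evaluating the equations for $U$ and $G$ at $t=T$ gives

$$bJ_1(\beta,0,T)=\langle k_T,U-G\rangle=O(\tau).$$

Both $T$ and $T^*$ tend to $T_c$, where $\partial_zJ_1\neq0$. So $T-T^*=O(\tau)$, and $J_1=O(\tau)$ between them. Lemma 4 now gives

$$E(\beta,0,T)-E(\beta,0,T^*)=O(\tau^3).$$

Together with (14), this yields $F-F_{\rm reg}\asymp\tau^2\asymp e^{-2\xi}$.

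If $F$ were analytic at $\beta_c$, it would equal $F_{\rm reg}$ on both sides of $\beta_c$, a contradiction. It is analytic below $\beta_c$ by Theorem 2. This proves Theorem 3(b).

## 4. Weight distribution across the transition

By Theorem 3(c), no derivative of the free energy in $\beta$ jumps or diverges at $\beta_c$. The transition is visible instead in the limiting weight density $\rho_W=-Q'$. For $\beta\ge\beta_c$ define

$$\gamma=\frac1\pi\arcsin\frac{\beta_c}\beta\in\Big(0,\frac12\Big],\qquad\text{so that}\qquad\frac\pi{\sin\pi\gamma}=b. \tag{15}$$

**Theorem 5.** *For uniformly distributed strengths:*

*(a) If $\beta<\beta_c$, then $Q(w)\le e^{-2\beta\tau w}$. As $\beta\uparrow\beta_c$, we have $\langle W^2\rangle\asymp(\beta_c-\beta)^{-3/2}$.*

*(b) If $\beta\ge\beta_c$, there is $A=A(\beta,a_\pm)>0$ such that, as $w\to\infty$,*

$$\rho_W(w)\sim\begin{cases}A\,w^{-3}(\ln w)^2,&\beta=\beta_c,\\[2pt] A\,w^{-2-2\gamma},&\beta>\beta_c.\end{cases}$$

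The tail exponent equals $3$ at the transition, whatever the values of $a_\pm$. It decreases continuously with $\beta$, and approaches the value $2$ of [1] only as $\beta\to\infty$.

*Proof.* Extend $\nu$ by zero and put $V=\mathcal H\nu-b\nu$ on $(0,\infty)$. This function is positive and satisfies the following bounds.

- On $(\tau,T)$, equation (8) gives $V(t)=\int(1+t+u)^{-1}d\nu(u)\le1$.
- For $t>T$, we have $1/(2t)\le V(t)\le1/t$.
- For $0<t<\tau$, we have $V(t)\le2\mathcal H\nu(\tau)\le2(b\nu(\tau)+1)$.

Let $m(s)=\int t^{-s}d\nu(t)$ and $\widehat V(s)=\int_0^\infty t^{-s}V(t)\,dt$. For $0<s<1$ with $m(s)<\infty$, Tonelli's theorem and (6) give

$$\Big(\frac\pi{\sin\pi s}-b\Big)\,m(s)=\widehat V(s). \tag{16}$$

(a) The bound on $Q$ follows from (3). The bounds on $V$ and (10) give $\widehat V(1/2)\asymp1$. Put $\psi(x)=\sqrt t\,\nu(t)$ with $t=\tau e^x$. By (16) and (9),

$$\|\psi\|_1=m(1/2)\asymp L^2.$$

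Since $\psi$ is supported on $[0,L]$, we have $\|\psi\|_2^2\ge\|\psi\|_1^2/L$.

For the reverse bound, write $\langle\nu,\mathcal H\nu\rangle\ge b\|\nu\|_2^2$ in terms of the Fourier transform $\tilde\psi$:

$$\int(\pi-\pi\operatorname{sech}\pi\kappa)\,|\tilde\psi(\kappa)|^2\,d\kappa\le(\pi-b)\int|\tilde\psi(\kappa)|^2\,d\kappa.$$

By Markov's inequality and (9), at least half of $\int|\tilde\psi|^2$ comes from an interval of length $O(1/L)$. Since $|\tilde\psi|\le\|\psi\|_1$, this gives $\|\psi\|_2^2=O(\|\psi\|_1^2/L)$. Equations (5) and (8) now yield

$$\langle W^2\rangle=\frac{2b}{\beta^2}\|\psi\|_2^2\asymp L^3\asymp(\beta_c-\beta)^{-3/2}.$$

(b) Now $\tau=0$. The function $\widehat V$ is holomorphic for $0<\operatorname{Re}s<1$, bounded on closed substrips, and positive for real $s$.

We first check that $m(s)$ is finite for small $s>0$. The bounded function $\phi_\varepsilon(t)=\max(t,\varepsilon)^{-s}$ satisfies

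$$\mathcal H\phi_\varepsilon(u)\ge\int_{\max(u,\varepsilon)}^\infty\frac{t^{-s}}{2t}\,dt=\frac{\phi_\varepsilon(u)}{2s}.$$

Integrating $\mathcal H\nu=b\nu+V$ against it gives $(\frac1{2s}-b)\int\phi_\varepsilon\,d\nu\le\widehat V(s)$. Letting $\varepsilon\downarrow0$ shows that $m(s)<\infty$ for $s<1/(2b)$.

Equation (16) therefore continues $m$ meromorphically to the strip. Its only poles are $\gamma$ and $1-\gamma$. They are simple for $b>\pi$, and merge into a double pole for $b=\pi$. By Landau's theorem [15], a finite abscissa of convergence of the Laplace transform of a positive measure is a singular point. Hence the integral defining $m$ converges for $\operatorname{Re}s<\gamma$, and

$$\int e^{-rt}\,d\nu(t)=\frac1{2\pi\imath}\int_{\operatorname{Re}s=\gamma/2}\Gamma(s)\,m(s)\,r^{-s}\,ds.$$

On closed substrips, $m$ is bounded away from its poles and $\Gamma$ decays exponentially. We may thus move the contour just past $\gamma$. As $r\to\infty$, the residue shows that the left side is asymptotic to a positive multiple of $r^{-\gamma}$ if $b>\pi$, and of $r^{-1/2}\ln r$ if $b=\pi$.

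By (3), $Q(w)$ is then asymptotic to a positive multiple of $w^{-1-2\gamma}$ or of $w^{-2}(\ln w)^2$, respectively. The density $\rho_W$ is a mixture of exponentials and hence decreasing. The monotone density theorem allows us to differentiate these asymptotics. ∎

## 5. Conclusion

For uniform costs and two equally distributed layers, with strengths per edge in a compact subset of $(0,\infty)$, the SOT free energy is analytic up to $\beta=\pi p$. No larger range can be guaranteed in terms of the edge density $p$. At that coupling, uniformly distributed strengths undergo a true phase transition, in which the mean-field multipliers of the strongest nodes reach zero and the weights acquire a power-law tail.

The usual diagnostics do not reveal this transition. The spanning-tree mass share vanishes on both sides, every derivative of the free energy is continuous, and the factor $e^{-2\xi}$ is below $10^{-19}$ already at $\beta=0.9\,\beta_c$. The second moment of the limiting weight distribution does detect it, and by Theorem 2 it becomes infinite at finite coupling whenever the strength law has a bounded density. We have determined the singularity of the free energy only for the uniform law. Its form for other laws, and for layers with different laws, remains open.

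## Appendix A. Derivation of the thermodynamic limit

This appendix proves Proposition 1. The comparison with independent entries follows the idea of [5–7]. We give a direct argument because the mean weights are unbounded when $\tau=0$.

**The variational problem.** Choose $B$ with $g(B)<\beta a_-$. The functional $\Phi_\beta$ is convex and norm-continuous on the weakly compact set $\{0\le t\le B\}\subset L^2$, so it has a minimizer $t$ there. Put $S(r)=\int g(r+t(x'))\,dx'$.

Raising $t$ on subsets of $\{t\le B-\delta\}$ gives, by monotone convergence, $S(t(x))\le\beta a(x)$ almost everywhere on $\{t<B\}$. Thus $\{t=0\}$ is null, since otherwise $S(0)=\infty$. Lowering $t$ on subsets of $\{t\ge\delta\}$ gives $S(t(x))\ge\beta a(x)$ almost everywhere. Since $S(B)\le g(B)<\beta a_-$, the set $\{t=B\}$ is null too. This proves (2).

Conversely, the strict tangent inequality for the concave function $h$ shows that a solution of (2) is the unique minimizer among all bounded nonnegative functions.

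The functions $t_\beta=S^{-1}(\beta a)$ are nondecreasing, and are bounded locally uniformly in $\beta$. If $\beta_n\to\beta$, every subsequence of $t_{\beta_n}$ has a pointwise convergent subsequence by Helly's theorem. Its limit minimizes $\Phi_\beta$, and so equals $t_\beta$. Hence $S(r)$ is continuous in $\beta$ for each $r>0$. By strict monotonicity, so is $T=S^{-1}(\beta a_-)$.

**Upper bound on the partition function.** Put $t_i=S^{-1}(\beta a_i)$ and $u_\alpha=S^{-1}(\beta a'_\alpha)$. Their empirical laws converge to $\nu$. Fix $0<\varepsilon<1$ and set

$$r_{i\alpha}=\beta(C_{i\alpha}+t_i+u_\alpha+\varepsilon),\qquad A_N=\beta\sum_i(t_i+\varepsilon)s_i+\beta\sum_\alpha u_\alpha\sigma_\alpha.$$

On $\mathcal P$ we have $\beta\sum CW=\sum rW-A_N$. The law of large numbers gives

$$N^{-2}\Big(A_N-\sum\ln r_{i\alpha}\Big)\to F_\varepsilon:=\Phi_\beta[t_\beta+\varepsilon/2]-\ln\beta,$$

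and $F_\varepsilon\to F$ as $\varepsilon\downarrow0$.

Given the costs, let $X_{i\alpha}$ be independent exponential variables with rates $r_{i\alpha}$. In the integral over $\mathcal P$, discard the factors $e^{-rW}\le1$ and the positivity constraints belonging to the last row and column. For every event $\mathcal E$ determined by the remaining entries,

$$Z_N\,P_{SOT}(\mathcal E)\le e^{N^2(F_\varepsilon+o(1))}\,P(X\in\mathcal E\mid C), \tag{A.1}$$

where $o(1)$ tends to zero in probability. Taking the sure event gives the upper bound in (b).

**Lower bound on the partition function.** After averaging over the costs, the $X_{i\alpha}$ are independent, with means $g(t_i+u_\alpha+\varepsilon)/\beta$ and uniformly bounded fourth moments. A fourth-moment estimate and a union bound show that, uniformly in $i$ and in probability,

$$\frac1N\sum_\alpha X_{i\alpha}=a_i-d_i+o(1),\qquad d_i=\frac{S(t_i)-S(t_i+\varepsilon)}\beta.$$

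The columns have analogous deficits $d'_\alpha$. All deficits lie in an interval $[c_\varepsilon,\eta_\varepsilon]$, with $c_\varepsilon>0$ and $\eta_\varepsilon\to0$ as $\varepsilon\downarrow0$. Their averages over the two layers have the same limit $\bar d$.

The matrix $X_{i\alpha}+d_id'_\alpha/\bar d$ thus has marginals within $o(N)$ of (1). Let $W(X)$ be its orthogonal projection onto the affine space (1). The projection changes the entries by a uniform $o(1)$. So, with probability tending to one,

$$W(X)\ge X\ \text{ entrywise},\qquad \sum r\,(W(X)-X)\le\eta'_\varepsilon N^2, \tag{A.2}$$

where $\eta'_\varepsilon=4\beta(1+T)\eta_\varepsilon$.

On this event the entries of $X$ lie in $[0,Na_+]$. Fix the last row and column of $X$. The map from the other entries to $(W_{i\alpha})_{i,\alpha<N}$ is affine, with linear part $\Pi\otimes\Pi$, where $\Pi=I_{N-1}-N^{-1}\mathbf 1\mathbf 1^{\mathsf T}$ has determinant $1/N$. Changing variables gives

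$$P\big((\mathrm{A.2})\mid C\big)\le\Big(\prod r_{i\alpha}\Big)\,e^{\eta'_\varepsilon N^2}\,(Na_+)^{2N-1}N^{2N-2}\,e^{-A_N}Z_N.$$

The left side tends to one in probability. Hence $N^{-2}\ln Z_N\ge F_\varepsilon-\eta'_\varepsilon-o(1)$, and letting $\varepsilon\downarrow0$ proves (b).

**The weights.** Given the costs, the expected fraction of entries of $X$ exceeding $w$ converges in probability to $e^{-\beta\varepsilon w}Q(w)$. Let $\mathcal E$ be the event that this fraction, among the entries with $i,\alpha<N$, differs from $Q(w)$ by more than $2\delta$. Choose $\varepsilon$ with $1-e^{-\beta\varepsilon w}<\delta/2$ and $F_\varepsilon-F<\delta^2$. With probability tending to one, Hoeffding's inequality gives $P(X\in\mathcal E\mid C)\le2e^{-2\delta^2(N-1)^2}$. Then (A.1) and (b) give $P_{SOT}(\mathcal E)\to0$, which proves (c).

**Soft constraints.** When (1) is imposed only on average, $\ln Z_N$ is replaced by

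$$\min_{\lambda,\mu}\Big[\sum\lambda_is_i+\sum\mu_\alpha\sigma_\alpha-\sum\ln(\beta C_{i\alpha}+\lambda_i+\mu_\alpha)\Big].$$

This is at most $A_N-\sum\ln r_{i\alpha}$. Since $\ln x\le x-1$, it is at least $\sum(1+\ln W-\beta CW)$ for every $W\in\mathcal P$. The proof of (A.2) also applies to $X_{i\alpha}=1/r_{i\alpha}$, and the resulting $W(X)$ gives the lower bound $A_N-\sum\ln r_{i\alpha}-\eta'_\varepsilon N^2$. The limit per edge is therefore $F$ again.

## Appendix B. Smoothness of the free energy at $\beta_c$

This appendix proves Theorem 3(c). It suffices to show that every derivative of $F-F_{\rm reg}$ tends to zero as $\beta\uparrow\beta_c$. We do this by continuing $F$ to complex discs whose radii are arbitrarily small powers of the gap.

We use the two-constants theorem [16] in the following form. Let $\phi$ be holomorphic with $|\phi|\le1$ on $|\zeta|<r$, and suppose that $|\phi|\le\mu\le1$ on the segment $[\delta,2\delta]$, where $2\delta<r$. Then

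$$|\phi|\le\mu^{\theta(\delta/r)}\quad\text{on }|\zeta|\le2\delta. \tag{B.1}$$

Here $\theta>0$ is the minimum over $|\zeta|\le2\delta$ of the harmonic measure of the segment in the slit disc. It tends to $1$ as $\delta/r\to0$, because after rescaling the segment is fixed and the disc exhausts the plane.

**Uniform holomorphic bounds.** Use the variables $(\beta,\ell,z)$, with $y=e^\ell$. On a polydisc of fixed radius around $(\beta_c,\ell_0,T_c)$, the operators (12) are holomorphic and bounded, uniformly for all sufficiently negative real $\ell_0$. At the centre, $\|(b+K)^{-1}\|\le1/\pi$. Cauchy's estimates and a Neumann series give a radius $r_0\le1$, independent of $\ell_0$, on which the inverse remains holomorphic and uniformly bounded. On that polydisc, (11) and the Cauchy–Schwarz inequality give

$$E=O(1),\qquad J_1=O(1),\qquad J_0=O(e^{-\ell_0/2}). \tag{B.2}$$

The last bound uses $\|k(y+\cdot)\|_2=O(|y|^{-1/2})$.

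**A better bound for real $\beta>\beta_c$.** Fix a small $\delta>0$, and take real parameters in the cube $(\beta_c,\ell_0,T_c)+[\delta,2\delta]^3$. Constants may now depend on $\delta$. Write $K=K_{y,z}$. Differentiating (11) in $t$ and integrating by parts gives

$$(b-K)U'=J_0k_y+J_1k_z,\qquad J_0+J_1+\int_y^zU'=1.$$

Since $b>\pi$, the series $H=\sum_{n\ge0}(K/b)^n1$ converges, with $\|H\|_2=O(1)$. It is positive and satisfies $bH=b+KH$ on $[y,z]$, so $H(z)=O(1)$. Pairing the equation for $U'$ with $H$ gives

$$J_0H(y)+J_1H(z)=1. \tag{B.3}$$

To bound $H(y)$ from below, take $\gamma<1/2$ from (15) and put

$$v(t)=t^{-\gamma}-y^{1-2\gamma}t^{\gamma-1}.$$

Then $\mathcal Hv=bv$. Moreover $v<0$ on $(0,y)$, and $0<v\le t^{-\gamma}$ on $(y,\infty)$. For $y<t<z$ it follows that

$$(b-K)v(t)\le\int_z^\infty u^{-1-\gamma}\,du+\int_0^zu^{-\gamma}\,du=O(1).$$

The operator $(b-K)^{-1}$ preserves positivity, so $H\ge cv$ for some $c>0$. Therefore

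$$bH(y)\ge c\int_y^{2y}k(y+u)v(u)\,du\ge c'y^{-\gamma}.$$

Equations (B.2) and (B.3) now give $J_0=O(y^\gamma)$ on the cube.

**Extension to a neighbourhood of $\beta_c$.** Apply (B.1) to a constant multiple of $e^{\ell_0/2}J_0$, in each of the three variables in turn. Let $\gamma_\delta$ be the least value of $\gamma$ on the cube, and let $\theta=\theta(\delta/r_0)$. On the polydisc of radius $2\delta$ we obtain

$$e^{\ell_0/2}J_0=O\big(e^{\theta^3(\gamma_\delta+1/2)\ell_0}\big).$$

As $\delta\to0$, we have $\theta\to1$ and $\gamma_\delta\to1/2$. Hence for every $\varepsilon>0$ there is $\delta>0$ such that

$$J_0=O_\varepsilon\big(e^{(1/2-\varepsilon)\ell_0}\big) \tag{B.4}$$

on the polydisc of radius $2\delta$ around $(\beta_c,\ell_0,T_c)$.

**Continuation of the gapped solution.** Let $\beta_0<\beta_c$ be close to $\beta_c$, with edges $\tau_0=e^{\ell_0}$ and $T_0$. On the polydisc of radius $\delta$ around $(\beta_0,\ell_0,T_0)$, consider

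$$\mathcal J=(\tau_0^{-1/2}J_0,\ J_1).$$

By (B.2) and (B.4), $\mathcal J$ is holomorphic and $O_\varepsilon(\tau_0^{-\varepsilon})$. On the polydisc of half the radius, the same bound holds for its first and second derivatives. By Lemma 4, $\mathcal J$ vanishes at the centre, and its Jacobian in $(\ell,z)$ there is

$$D=\operatorname{diag}\big(\sqrt{\tau_0}\,\nu(\tau_0),\,-\nu(T_0)\big).$$

By (10), $\|D^{-1}\|=O(1)$.

Choose $c_1>0$ and then $c_2>0$ small, depending on $\varepsilon$. For complex $\beta$ with $|\beta-\beta_0|<r_1:=c_2\tau_0^{2\varepsilon}$, the map

$$(\ell,z)\mapsto(\ell,z)-D^{-1}\mathcal J(\beta,\ell,z)$$

is a contraction of the ball of radius $c_1\tau_0^\varepsilon$ around $(\ell_0,T_0)$. Its fixed point is holomorphic in $\beta$. For real $\beta$ near $\beta_0$ it equals $(\ln\tau(\beta),T(\beta))$, since this pair solves $\mathcal J=0$ and is continuous by the proof of Theorem 2(a).

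Substituting the fixed point into $E$ continues $F-F_{\rm reg}$ holomorphically to $|\beta-\beta_0|<r_1$, where it is $O(1)$ by (B.2). On the real segment $(\beta_0-r_1,\beta_0)$, this continuation equals $F-F_{\rm reg}$ by analyticity. On that segment $\xi(\beta)=\xi(\beta_0)+o(1)$, because $\xi'=O(\xi^3)$ and $r_1$ is exponentially small in $\xi(\beta_0)$. Theorem 3(b) therefore bounds the function there by $O(\tau_0^2)$.

A last application of (B.1), on this segment, bounds the continuation by $O(\tau_0^{2\theta_0})$ on $|\beta-\beta_0|\le r_1/2$, where $\theta_0=\theta(1/4)$ is an absolute constant. Cauchy's estimate gives

$$(F-F_{\rm reg})^{(n)}(\beta_0)=O_{n,\varepsilon}\big(\tau_0^{\,2\theta_0-2n\varepsilon}\big).$$

For each $n\ge1$, choose $\varepsilon<\theta_0/n$. The right side then tends to zero as $\beta_0\uparrow\beta_c$. Since $F-F_{\rm reg}$ vanishes on $[\beta_c,\infty)$, the free energy is infinitely differentiable at $\beta_c$. ∎
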